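# The Power of Undefinedness in Higher-Order Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known capture results for Higher-Order Datalog$^\neg$ rely on existential predicate variables or on partial application. We determine what remains when both constructs are forbidden, and call the resulting programs *flat*. Our results hold for every order $k+1\geq 2$, on unordered databases. Stratified flat programs have only the power of first-order stratified Datalog$^\neg$. A single propositional choice restores all of $k$-EXPTIME under the well-founded semantics, because an undefined argument acts as a quantifier. Under the stable model semantics, however, stratified flat programs with choice rules of any order capture only NP (brave reasoning) and co-NP (cautious reasoning). On this fragment the well-founded semantics is therefore strictly more expressive than the stable model semantics when $k\geq 2$. Arbitrary flat programs capture $k$-NEXPTIME (brave) and co-$k$-NEXPTIME (cautious); for Boolean queries and $k\geq 2$ they do so without negation. Finally, for flat programs without recursion through arguments, we show that the possible pairs of true and false well-founded answers are exactly the pairs of $k$-EXPTIME queries that first-order fixpoint logic can separate.

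## 1 Introduction

Raising the order of a declarative language tends to raise its expressive power. Jones (2001) made this precise for functional programs, and Charalambidis et al. (2019) for positive Datalog on ordered databases. Using the semantics of negation due to Bogaerts et al. (2024), Charalambidis et al. (2025) showed that $(k+1)$-Order Datalog$^\neg$ captures $k$-EXPTIME under the well-founded semantics, with no ordering assumption. Under the stable model semantics they obtained $k$-NEXPTIME and its complement. More recently, Charalambidis et al. (2026) derived space classes from linear recursion.

The simulations behind these results need a supply of new relations, and the language offers two. A rule can ask for a relation through an *existential predicate variable*, or it can build one by *partial application*. Charalambidis et al. (2025) prove that either construct is enough.

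In this paper we ask what happens when neither is available. Such *flat* programs represent a familiar use of higher-order programming, in which generic predicates are applied to relations that have names. There are only finitely many ways to substitute names for predicate variables, so one expects a flat program to be a first-order program in disguise. Table 1 shows when this expectation is right.

**Table 1.** Expressive power of flat $(k+1)$-Order Datalog$^\neg$, $k\geq1$, with no ordering assumption.

| Flat fragment | Well-founded | Stable (brave) | Stable (cautious) |
|---|---|---|---|
| Stratified | first-order stratified Datalog$^\neg$ | the same | the same |
| Stratified+Choices | $k$-EXPTIME | NP | co-NP |
| All programs | $k$-EXPTIME | $k$-NEXPTIME | co-$k$-NEXPTIME |

Without flatness, the first row is $k$-EXPTIME and the second row equals the third (Charalambidis et al. 2025). Our contributions are the following:

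- We show that stratified flat programs collapse to first order, and that adding the two rules `a :- not b` and `b :- not a` brings back all of $k$-EXPTIME under the well-founded semantics.

- We prove that under the stable model semantics, flat Stratified+Choices programs collapse to first order, whatever the order of their choice rules. This reverses the usual relationship between the two semantics. A program can have just two stable models, whose first-order parts are computable in polynomial time, while its well-founded answers are $k$-EXPTIME-complete.

- We show that arbitrary flat programs have the full power of the language under the stable model semantics. For Boolean queries, from order three onwards, negation can be removed as well.

- We characterize the three-valued answers of flat programs that have no recursion through arguments. In particular, such a program can go beyond first-order fixpoint logic only by leaving some answers undefined.

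Replacing predicate parameters by names is the *predicate specialization* of Troumpoukis and Charalambidis (2018), and is related to the template expansion of Dasseville et al. (2015). Our collapse results use that technique, and Theorem 1 sets a limit to it. Denecker et al. (2004) showed that evaluating a rule over all completions of a partial interpretation costs a level of the polynomial hierarchy. We use the same effect inside a recursion, where it costs a tower of exponentials. An approximation that is harder than exact evaluation also appears in control-flow analysis (Van Horn and Mairson 2008).

Section 2 defines flat programs. Sections 3 and 4 give the simulations for the two semantics. Section 5 presents the reductions to first order, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Flat Higher-Order Datalog: Preliminaries

We use the language of Charalambidis et al. (2025). A type is either $\iota$, of order $0$, or a predicate type $\rho_1\to\cdots\to\rho_m\to o$. The order of the latter is one more than the largest order of a $\rho_i$, and is $1$ if $m=0$. An *atom* is a fully applied expression $E_0(E_1,\ldots,E_m)$, whose *leading symbol* $E_0$ is a predicate constant or variable. A literal is an atom, an equality between individuals, or the negation of either. A rule has the form `p(R̄) :- L1,...,Lm`, where `p` is a predicate constant and `R̄` are distinct variables. In $(k+1)$-Order Datalog$^\neg$, variables have order at most $k$ and constants at most $k+1$.

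Input and output predicates are first-order, and input predicates are defined only by the facts of the database $D$. Queries are generic, programs contain no individual constants, and the set $U$ of constants of $D$ is nonempty.

**Definition 1.** A program is *flat* if every predicate variable of a rule occurs in the head of that rule, and every argument is a variable, a predicate constant or an atom.

**Definition 2.** A program is *layered* if its predicate constants can be assigned natural numbers $S(\mathtt p)$, called strata, so that in every rule for `p`:

1. $S(\mathtt q)\leq S(\mathtt p)$ for each `q` in the body;
2. $S(\mathtt q)<S(\mathtt p)$ for each `q` that occurs within an argument.

It is *stratified* if, in addition, $S(\mathtt q)<S(\mathtt p)$ for each `q` in a negative literal.

Thus layered programs allow recursion through negation, but not through arguments. Every first-order program is layered.

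**Definition 3.** A *choice group* consists of $m\geq2$ constants $\mathtt b_1,\ldots,\mathtt b_m$ of any one predicate type. Each has a single rule, which derives $\mathtt b_i(\bar R)$ from the literals $\mathtt{not}\ \mathtt b_j(\bar R)$, $j\neq i$. A *Stratified+Choices* program consists of disjoint choice groups and a stratified program defining the other predicates.

We recall the semantics of Bogaerts et al. (2024) for flat programs. The values of type $\iota$ are the elements of $U$. The values of a predicate type are all two-valued relations of that type, ordered by inclusion. An interpretation is a set of *ground atoms* $\mathtt p(\bar d)$, where $\bar d$ are values. A pair $I\subseteq J$ makes the atoms of $I$ true, those outside $J$ false, and the others undefined.

Given such a pair and values for the variables, each expression has a *lower* and an *upper* value:

- For a variable or an equality, both are its ordinary value. For a constant `p` they are $I(\mathtt p)$ and $J(\mathtt p)$.
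- For $E_0(E_1,\ldots,E_m)$, consider the tuples $\bar d$ in which each $d_i$ lies between the lower and upper values of $E_i$. The lower value is true if *all* these tuples belong to the lower value of $E_0$. The upper value is true if *some* such tuple belongs to the upper value of $E_0$.
- Negation exchanges and complements the two values.

If $I\subseteq M\subseteq J$, the ordinary value of an expression in $M$ lies between its lower and upper values.

Let $A_1(I,J)$ be the set of heads of rule instances whose literals all have lower value true, and define $A_2(I,J)$ likewise with upper values. The pair is *stable* if $I=\mathrm{lfp}\,A_1(\cdot,J)$ and $J=\mathrm{lfp}\,A_2(I,\cdot)$, where the iterations start from $\emptyset$ and $I$ respectively. An interpretation $M$ is a *stable model* if $(M,M)$ is stable. The *well-founded model* is the stable pair reached from $(I_0,J_0)=(\emptyset,\top)$ by
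$$(I_{m+1},J_{m+1})=(\mathrm{lfp}\,A_1(\cdot,J_m),\ \mathrm{lfp}\,A_2(I_m,\cdot)).$$
The answers of a program are the output atoms true in the well-founded model, in some stable model (brave reasoning), or in all stable models (cautious reasoning).

**Example 1.** The following flat program takes a graph `e` as input.

```
a :- not b.     b :- not a.     any(X) :- a.
bad(R,G,B) :- not R(X), not G(X), not B(X).
bad(R,G,B) :- e(X,Y), R(X), R(Y).
bad(R,G,B) :- e(X,Y), G(X), G(Y).
bad(R,G,B) :- e(X,Y), B(X), B(Y).
out :- bad(any,any,any).
```

In the two stable models `any` is full or empty, and `out` is trivially true. In the well-founded model `any` is undefined everywhere, so the last rule examines all triples of sets. Hence `out` is true if the graph is not 3-colourable, and undefined otherwise. ∎

We use the following known results.

- For $k\geq1$, the queries of $(k+1)$-Order Datalog$^\neg$ lie in $k$-EXPTIME under the well-founded semantics, in $k$-NEXPTIME under brave reasoning, and in co-$k$-NEXPTIME under cautious reasoning (Charalambidis et al. 2025).
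- A stratified program has a unique stable model, which is also its well-founded model (Bogaerts et al. 2024).
- Under the well-founded semantics, first-order programs define exactly the queries of least fixpoint logic, FO(LFP) (Van Gelder 1993). Programs whose well-founded model is always two-valued suffice for this (Flum et al. 1997), but stratified programs do not (Kolaitis 1991).

## 3 Flat Programs under the Well-founded Semantics

Example 1 provides a universal quantifier over relations, valid as long as we only ask what is true. Negating it does not provide an existential quantifier, since a failed test is undefined. We obtain the existential quantifier by recursion instead.

### 3.1 Representing queries

Fix a finite set of types of order at most $k$ that contains $\iota\to o$ and $\iota\to\iota\to o$ and is closed under argument types. Let $\mathfrak A(D)$ be the many-sorted structure whose sorts are the sets of values of these types. Its atomic formulas are input atoms, equalities between individuals, and applications $R(\bar Z)$ of a variable to variables. For predicate variables, $R\neq R'$ abbreviates $\exists\bar Z\,\neg(R(\bar Z)\leftrightarrow R'(\bar Z))$.

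A *positive system* is a finite list of equations $q(\bar R)\Leftrightarrow\varphi_q$. Each $\varphi_q$ is built with $\wedge,\vee,\exists,\forall$ from atomic formulas, their negations, and predicates of the system applied to variables. The system denotes its least solution.

The next proposition is standard; compare Freire and Martins (2011).

**Proposition 1.** Let $k\geq1$. For a suitable set of types, a query in $k$-EXPTIME is defined over $\mathfrak A(D)$ by a positive system. A query in $k$-NEXPTIME is defined by a formula $\exists\bar W\,\psi(\bar X)$, where $\bar W$ are relations between sorts and $\psi$ is first-order over $(\mathfrak A(D),\bar W)$.

*Proof.* Include the type $\rho_1$ of $d$-ary relations on individuals and the types $\rho_{i+1}=\rho_i\to o$ for $i<k$. The size of sort $\rho_k$ is a tower of $k$ exponentials over $|U|^d$. For large $d$, the query is therefore in P, respectively NP, relative to the size of $\mathfrak A(D)$. The second claim now follows from the theorem of Fagin (1974) that existential second-order logic captures NP.

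For the first claim, a linear order on $U$ induces first-order definable orders on all sorts: order tuples lexicographically, and read a relation as a binary numeral whose positions are its argument tuples. On ordered structures, positive systems define all polynomial-time queries (Immerman 1986; Vardi 1982). Add the order on $U$ as a parameter to every predicate of such a system. A final equation states that the system accepts for some linear order, which is correct because the query is generic. ∎

### 3.2 Simulating quantifiers

**Existential quantifiers over relations:** Consider a subformula $\exists V\,\varphi(\bar R,V)$ of a positive system, where $V$ is a predicate variable. Let $\mathit{other}(V,\bar Z,V')$ be the formula
$$\big(V(\bar Z)\leftrightarrow V'(\bar Z)\big)\ \vee\ \exists\bar Y\big(\bar Y\neq\bar Z\wedge\neg(V(\bar Y)\leftrightarrow V'(\bar Y))\big).$$
For given $V$ and $\bar Z$, exactly one $V'$ falsifies it, namely $V$ with its value at $\bar Z$ reversed. Replace the subformula by $\forall V\,\mathit{search}(\bar R,V)$, and add the equation
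$$\mathit{search}(\bar R,V)\Leftrightarrow\varphi(\bar R,V)\ \vee\ \exists\bar Z\,\forall V'\big(\mathit{other}(V,\bar Z,V')\vee\mathit{search}(\bar R,V')\big).$$

Fix any interpretation of the old predicates. In the least solution of the new equation, $\mathit{search}(\bar R,V)$ holds if and only if finitely many reversals lead from $V$ to a relation satisfying $\varphi$. Every relation can be reached from every other, so $\forall V\,\mathit{search}(\bar R,V)$ is equivalent to $\exists V\varphi$. A simultaneous least fixpoint can be computed by nesting (Bekić's principle), and hence the old predicates keep their meaning.

This step removes one existential quantifier, and the existential quantifiers it introduces all have lower order. Repeating it therefore terminates, with existential quantifiers over individuals only. The search adapts the relation enumeration of Charalambidis et al. (2025). They construct the next relation by partial application, whereas we range over all relations and excuse all but one.

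**Universal quantifiers over individuals:** Replace each $\forall X\varphi$ by
$$\forall V\big(\mathit{empty}(V)\vee\exists X(V(X)\wedge\varphi)\big),$$
where $V$ is a new variable of type $\iota\to o$. The two formulas are equivalent, as one sees by taking singletons for $V$. We treat $\mathit{empty}(V)$ as the literal `not nonempty(V)`.

**The program:** We start with the following rules, which include one constant `any_ρ` for each predicate sort $\rho$.

```
a :- not b.     b :- not a.
any_ρ(Z̄) :- a.
nonempty(V) :- V(X).
```

Each occurrence of a subformula $\varphi$ receives a constant `p_φ`, whose parameters are the variables in scope. Below, `L` is a literal or an atom of the system, and $V$ has type $\rho$.

```
p_L(R̄)    :- L.
p_φ∧ψ(R̄)  :- p_φ(R̄), p_ψ(R̄).
p_φ∨ψ(R̄)  :- p_φ(R̄).
p_φ∨ψ(R̄)  :- p_ψ(R̄).
p_∃Xφ(R̄)  :- p_φ(R̄,X).
p_∀Vφ(R̄)  :- p_φ(R̄,any_ρ).
q(R̄)      :- p_φq(R̄).
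```

The program is flat and has order at most $k+1$. Apart from its first two rules it is stratified, with all the `p_φ` and `q` in the top stratum.

Let $(I,J)$ be its well-founded model. The input predicates and `nonempty` are two-valued, while `a` is undefined. Hence $I(\mathtt{any}_\rho)$ is empty and $J(\mathtt{any}_\rho)$ is full. Now consider the iteration that computes $I=\mathrm{lfp}\,A_1(\cdot,J)$. Every negative literal has its ordinary value throughout. The lower value of `p_φ(R̄,any_ρ)` is true exactly when $\mathtt p_\varphi(\bar R,d)$ has been derived for every $d$ of type $\rho$. So the iteration computes the least solution of the system. We have proved:

**Theorem 1.** Let $k\geq1$. Every query in $k$-EXPTIME is defined under the well-founded semantics by a flat Stratified+Choices $(k+1)$-order program whose only choice rules are `a :- not b` and `b :- not a`.

**Corollary 1.** For $k\geq1$, flat $(k+1)$-Order Datalog$^\neg$ and its Stratified+Choices fragment capture $k$-EXPTIME under the well-founded semantics.

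By the time hierarchy theorem, no transformation can lower the order of all these programs while preserving their well-founded answers.

## 4 Flat Programs under the Stable Model Semantics

Stable models have no undefined atoms, so a different quantifier is needed. A stable model must satisfy each rule for all values of its head variables, including values with which the rule is never called. We use this to check a guess.

Let $\mathcal Q$ be in $k$-NEXPTIME, defined by $\exists\bar W\psi(\bar X)$ as in Proposition 1. In the program that follows, all arguments are variables. Its stable models are therefore the classical stable models of its ground instantiation (Lemma 1 in Appendix A). By the splitting theorem of Lifschitz and Turner (1994), they can be built one block of rules at a time, in order of dependency.

**Guesses and requirements:** We *guess* a predicate by placing it in a choice group of size two. We guess $\bar W$, a binary first-order predicate `ord`, and a predicate `sel` of the arity of $\mathcal Q$. Boolean connectives and quantifiers over individuals are computed by flat stratified rules in the usual way. To *require* that such a predicate `ok(R̄)` hold for all `R̄`, we add the rule

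```
f(R̄) :- not ok(R̄), not f(R̄).
```

with a new constant `f`. We first require that `ord` be a strict linear order.

**Quantifiers over relations:** Order each predicate sort as in Proposition 1. The first relation is empty and the last is full. The relation $V'$ is the successor of $V$ if, for some position $\bar Z$:

- $V$ is false and $V'$ is true at $\bar Z$;
- $V$ is true and $V'$ is false at all lower positions;
- $V$ and $V'$ agree at all higher positions.

So the formulas $\mathit{first}$, $\mathit{last}$ and $\mathit{succ}$ for a sort quantify only over sorts of lower order.

We now give every formula $\varphi$, written with $\neg,\wedge,\exists$, a predicate $\mathtt p_\varphi$ that is forced to equal it. The construction is by induction on the largest order of a quantified variable, and then on size. The only remaining case is $\exists V\varphi(\bar R,V)$ with $V$ a predicate variable. By induction, predicates for $\varphi$, $\mathit{first}$, $\mathit{last}$ and $\mathit{succ}$ are available. We guess $\mathtt p_{\exists V\varphi}$ and a new predicate `seen`, and require
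$$\begin{aligned}
\mathit{first}(V)&\to\big(\mathtt{seen}(\bar R,V)\leftrightarrow\mathtt p_\varphi(\bar R,V)\big),\\
\mathit{succ}(V,V')&\to\big(\mathtt{seen}(\bar R,V')\leftrightarrow(\mathtt{seen}(\bar R,V)\vee\mathtt p_\varphi(\bar R,V'))\big),\\
\mathit{last}(V)&\to\big(\mathtt p_{\exists V\varphi}(\bar R)\leftrightarrow\mathtt{seen}(\bar R,V)\big).
\end{aligned}$$
Exactly one guess meets these requirements. In it, $\mathtt{seen}(\bar R,V)$ says that some relation up to $V$ satisfies $\varphi$, so $\mathtt p_{\exists V\varphi}$ is correct.

**Producing the output:** Finally we require $\mathtt{sel}(\bar X)\to\mathtt p_\psi(\bar X)$. Then $\mathtt{sel}(\bar a)$ holds in some stable model if and only if $\bar a\in\mathcal Q(D)$. The other member of the choice group of `sel` defines the complement of $\mathcal Q$ under cautious reasoning. With the known upper bounds, this gives:

**Theorem 2.** For $k\geq1$, flat $(k+1)$-Order Datalog$^\neg$ captures $k$-NEXPTIME under brave reasoning and co-$k$-NEXPTIME under cautious reasoning.

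**Removing negation:** Bogaerts et al. (2024) observe that a negation-free program can have a non-monotone consequence operator, because negation is one of the values of type $o\to o$. A head variable of that type ranges over this value, whether or not the program can define it.

Let $\mathcal Q$ be Boolean. If we also require `sel`, we obtain a program $\mathsf P$ that has a stable model exactly when $\mathcal Q(D)$ holds. Replace its negated equalities by negated calls to a predicate defined as equality. Give every non-input predicate an extra parameter `N` of type $o\to o$, passed unchanged in all calls. Then replace each literal `not E` by the atom `N(E)`. The result is flat and negation-free. It has order at most $k+1$ if $k\geq2$, since `N` has order two.

No rule instance involves two different values of `N`. The program thus consists of four independent copies, and it has a stable model if and only if each copy has one. When `N` is negation, `N(E)` has the same lower and upper values as `not E`, so this copy is $\mathsf P$. For the other three values, `N(E)` behaves as `E`, as true, or as false. These copies are positive programs with only variables as arguments, and their least models are stable.

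So the new program has a stable model exactly when $\mathcal Q(D)$ holds. Adding the fact `out` defines $\mathcal Q$ bravely. Adding `out :- out` instead defines its complement cautiously.

**Theorem 3.** For $k\geq2$, the Boolean queries of negation-free flat $(k+1)$-order programs are exactly those in $k$-NEXPTIME under brave reasoning, and exactly those in co-$k$-NEXPTIME under cautious reasoning.

## 5 Removing Predicate Arguments

We now turn to the cases in which a flat program does reduce to first order.

**Example 2.** In the program

```
reach(R,X,Y) :- R(X,Y).
reach(R,X,Y) :- R(X,Z), reach(R,Z,Y).
out(X,Y) :- not reach(e,X,Y).
```

we can substitute `e` for `R` and regard `reach⟨e⟩` as a new binary first-order predicate. ∎

In general, call a flat program *simple* if all its arguments are variables or constants. Appendix B shows that we may restrict attention to such programs. To ease notation, we write predicate arguments before individual ones.

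The *specialization* $\mathsf P^*$ of a simple program $\mathsf P$ has a first-order predicate $\mathtt p\langle\bar c\rangle$ for every constant `p` and every well-typed tuple $\bar c$ of constants for its predicate parameters. Its rules are obtained by substituting $\bar c$ for the predicate variables in the rules for `p`, and reading each resulting atom $\mathtt q(\bar e,\bar X)$ as $\mathtt q\langle\bar e\rangle(\bar X)$.

The strata of $\mathsf P$ do not carry over, since a predicate may receive and negate a constant of a higher stratum. Nevertheless, the types prevent any cycle through such a call. This is the main step towards the next theorem. The proofs of all three theorems of this section are in Appendix B.

**Theorem 4.** At every order, stratified flat programs define exactly the queries of first-order stratified Datalog$^\neg$.

Choice rules need more care. If `g` and `g'` form a choice group, the body `g(p), g'(q)` can be true only when `p` and `q` denote different relations. The two may differ only at values that have no name, and specialization does not see such values. We add finitely many names that witness these differences, much as in decision procedures for extensional arrays (Stump et al. 2001).

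**Theorem 5.** For every flat Stratified+Choices program $\mathsf P$ there is a first-order Stratified+Choices program whose stable models, on every database, have the same restrictions to the first-order predicates of $\mathsf P$ as the stable models of $\mathsf P$.

By Fagin's theorem, first-order Stratified+Choices programs capture NP bravely and co-NP cautiously. Both classes lie in EXPTIME, so Corollary 1 and the time hierarchy theorem give:

**Corollary 2.** Flat Stratified+Choices $(k+1)$-Order Datalog$^\neg$ captures NP under brave reasoning and co-NP under cautious reasoning. For $k\geq2$ it is strictly more expressive under the well-founded semantics than under either form of stable reasoning.

In Example 1, the hard task is to tell true from undefined. Our last theorem shows that this is unavoidable for layered programs.

**Theorem 6.** Let $k\geq1$, and let $\mathcal T$ and $\mathcal F$ be queries of the same arity. The following are equivalent:

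1. Some layered flat $(k+1)$-order program has an output predicate that, in the well-founded model for every $D$, is true exactly on $\mathcal T(D)$ and false exactly on $\mathcal F(D)$.
2. Both queries are in $k$-EXPTIME, and some FO(LFP) query $\mathcal K$ satisfies $\mathcal T(D)\subseteq\mathcal K(D)$ and $\mathcal K(D)\cap\mathcal F(D)=\emptyset$ for every $D$.

**Corollary 3.** At every order, the layered flat programs whose well-founded output is two-valued on every database define exactly the FO(LFP) queries.

Thus the theorem of Flum et al. (1997), that two-valued programs suffice for the well-founded semantics, fails for layered flat programs of order two or more.

## 6 Conclusions and Future Work

Higher-Order Datalog$^\neg$ has two sources of power besides existential predicate variables and partial application. The well-founded semantics quantifies over the completions of an undefined argument, and the stable model semantics quantifies over the values of head variables. Each recovers the full power of the language under its own semantics, while stratified flat programs gain nothing from either. One consequence for implementations is that well-founded answers can cost far more than the cautious answers they approximate.

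Theorem 6 is proved only for layered programs. We leave open the power of flat programs that have recursion through arguments and a two-valued well-founded model. It would also be useful to find a less precise rule for application under which all flat programs have polynomial-time well-founded answers, while common programming patterns keep their meaning.

## Appendix A: Grounding Layered Programs

Fix a layered flat program $\mathsf P$ together with a database. For an interpretation $M$, let $G_M$ be the propositional program obtained as follows. Take all rule instances and replace every argument by its value in $M$. Then evaluate the equalities and the literals led by a variable, deleting those that are true and discarding every rule that contains a false one. The rules of $G_M$ for one stratum depend only on the values of $M$ in lower strata.

By Fages (1994), a model of a propositional program is stable if and only if it is *well-supported*. This means that its atoms can be ranked so that each is the head of a rule whose body is true and whose positive atoms have smaller rank.

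**Lemma 1.** $M$ is a stable model of $\mathsf P$ if and only if it is a stable model of $G_M$.

*Proof.* Suppose $M$ is stable for $\mathsf P$. Since $A_1(M,M)=M$, it is a model of $G_M$. Rank its atoms by their stage in the iteration of $A_1(\cdot,M)$. If a rule instance fires at a stage $I\subseteq M$, its body is true in $M$. The $M$-values of its arguments lie between their lower and upper values, so its positive atoms in $G_M$ already belong to $I$. Hence $M$ is well-supported.

Conversely, let $M$ be a well-supported model of $G_M$. Then $A_1(M,M)=A_2(M,M)=M$. Hence $\mathrm{lfp}\,A_2(M,\cdot)=M$, and $I=\mathrm{lfp}\,A_1(\cdot,M)$ is contained in $M$. Suppose some atom lies in $M\setminus I$. Choose one of least stratum, and then of least rank. In its supporting instance, every argument has equal lower and upper values at $(I,M)$, because $I$ and $M$ agree on lower strata. The positive atoms are in $I$ by minimality, and the negated atoms are outside $M$. So the chosen atom belongs to $A_1(I,M)=I$, a contradiction. ∎

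In particular, the stable models of a flat Stratified+Choices program correspond bijectively to the ways of selecting one true $\mathtt b_i(\bar d)$ for each group and each $\bar d$. The other predicates are then determined stratum by stratum.

Since the well-founded value of an atom in $G_M$ depends only on the rules for its own and lower strata, we can also construct, stratum by stratum, a unique $M$ that equals the set of true atoms in the well-founded model of $G_M$. We call it the *rounded model* of $\mathsf P$: undefined values are rounded to false whenever a relation is passed as an argument.

**Lemma 2.** If $(I,J)$ is the well-founded model of $\mathsf P$ and $M$ is its rounded model, then $I\subseteq M\subseteq J$.

*Proof.* Let $\Gamma(X)$ be the least model of the Gelfond–Lifschitz reduct of $G_M$ by $X$, and let $M^+=\Gamma(M)$. Then $M=\Gamma(M^+)\subseteq M^+$. We show by induction on $m$ that $I_m\subseteq M$ and $M^+\subseteq J_m$. The case $m=0$ is trivial.

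Consider a rule instance whose literals have lower value true at $(M,J_m)$. It gives a rule of $G_M$ with positive atoms in $M$ and negated atoms outside $J_m$, hence outside $M^+$. Its head therefore lies in $\Gamma(M^+)=M$. Thus $A_1(M,J_m)\subseteq M$, and so $I_{m+1}\subseteq M$.

We prove $M^+\subseteq J_{m+1}$ by induction on strata. Assume it below stratum $s$, so that $I_m\subseteq M\subseteq J_{m+1}$ there. In the rules of stratum $s$, the $M$-values of the arguments then lie between their lower and upper values at $(I_m,J_{m+1})$. Take a rule of this stratum in the reduct of $G_M$ by $M$, with positive atoms in $J_{m+1}$. The atoms that it originally negated lie outside $M$, hence outside $I_m$. So every literal of the original instance has upper value true, and its head belongs to $A_2(I_m,J_{m+1})=J_{m+1}$. Thus $J_{m+1}$ is closed under these rules, and contains $M^+$ on stratum $s$. ∎

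## Appendix B: Proofs of Section 5

**Reduction to simple programs:** Add a new lowest stratum containing a fact `tt`, a constant `ff` with no rules, and a rule `holds(F,R̄) :- F(R̄)` for each type needed. Suppose a literal $L$ has an argument $E_0(\bar E)$ with $\bar E$ nonempty. Write $L[\mathtt{tt}]$ and $L[\mathtt{ff}]$ for the results of replacing that argument. Replace the rule by two rules, in which $L$ becomes, respectively,
$$\mathtt{holds}(E_0,\bar E),\ L[\mathtt{tt}]\qquad\text{and}\qquad\mathtt{not}\ \mathtt{holds}(E_0,\bar E),\ L[\mathtt{ff}].$$
Each new rule has fewer nested atoms, so the process ends with a simple program. It preserves being layered, stratified or Stratified+Choices. Evaluating the new stratum in the grounding gives back the old $G_M$, so the stable models and the rounded model are unchanged on the old constants. The order may increase, which does not matter below.

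Now let $\mathsf P$ be simple and layered. In the dependency graph of $\mathsf P^*$, edges lead from heads to body predicates. An edge $\mathtt p\langle\bar c\rangle\to\mathtt q\langle\bar e\rangle$ is a *variable edge* if its literal was led by a variable in $\mathsf P$. It is *strict* if it is a variable edge or $S(\mathtt q)<S(\mathtt p)$. By a *component* we mean a strongly connected component.

**Lemma 3.** No cycle contains a strict edge. In particular, if $\mathsf P$ is stratified, so is $\mathsf P^*$.

*Proof.* Suppose a cycle contains variable edges. Choose one whose target $c\langle\bar e\rangle$ has $S(c)$ as large as possible. Strata do not increase along the other kind of edge, so every node $\mathtt p\langle\cdots\rangle$ of the cycle has $S(\mathtt p)\leq S(c)$.

The constant $c$ is not among $\bar e$, since these have smaller order. Along an edge leaving $\mathtt p\langle\cdots\rangle$, each argument of the target is either an argument of the source or a constant written as an argument in a rule for `p`. A constant of the second kind has stratum below $S(\mathtt p)$, so it is not $c$. Hence $c$ is an argument of no node on the cycle. But it is an argument of the source of the chosen variable edge, a contradiction.

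So a cycle has no variable edges, and the stratum is constant along it. Finally, if $\mathsf P$ is stratified, every negative literal gives a strict edge. ∎

For an interpretation $M$ of $\mathsf P$, let $h$ map each ground atom $\mathtt p\langle\bar c\rangle(\bar a)$ to $\mathtt p(M(\bar c),\bar a)$, and put $M^*=h^{-1}(M)$. Then $M^*$ and $M$ agree on the first-order predicates of $\mathsf P$. All variables outside the head of a rule are individual variables. Therefore the rule instances with head $\alpha$ correspond exactly to those with head $h(\alpha)$, and corresponding literals have the same value in $M^*$ and in $M$.

**Lemma 4.** If $M$ is a stable model of $\mathsf P$, then $M^*$ is a stable model of $\mathsf P^*$.

*Proof.* By the above correspondence, $M^*$ is a model. Number the components so that edges between components lead to smaller numbers. Rank $\alpha\in M^*$ lexicographically, first by the number of its component and then by the rank of $h(\alpha)$ in $G_M$. Support $\alpha$ by the instance corresponding to the one that supports $h(\alpha)$. By Lemma 3, each positive atom $\beta$ of this instance either lies in an earlier component or comes from a literal led by a constant. In the latter case, $h(\beta)$ has smaller rank than $h(\alpha)$. So $M^*$ is well-supported. ∎

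*Proof of Theorem 4.* Let $\mathsf P$ be simple and stratified, with stable model $M$. By Lemmas 3 and 4, $M^*$ is the unique stable model of the first-order stratified program $\mathsf P^*$, and it has the same output atoms. Conversely, every first-order program is flat. ∎

*Proof of Theorem 5.* We may assume that $\mathsf P$ is simple and that all its choice groups are pairs `g`, `g'`. Indeed, a group of size $m$ can be replaced by $m-1$ pairs $\mathtt g_i,\mathtt g_i'$. Stratified rules then make $\mathtt b_i$ true where $\mathtt g_i$ is the first of them to hold, and $\mathtt b_m$ true where none holds.

**Witnesses:** Start with the set $C$ of predicate constants of $\mathsf P$, and process the orders $j$ from the largest down to $2$. For every two distinct constants of $C$ that have the same type of order $j$, add to $C$ one new *witness* constant for each predicate parameter of that type. Witnesses added at this step have order below $j$. So the final set $C$ is finite, and every pair of its constants of the same type has its witnesses.

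**A stratified program:** For each $c\in C$ and each well-typed tuple $\bar e$ over $C$, introduce a first-order input predicate `t[c,ē]`. Obtain $\mathsf P'$ from $\mathsf P$ by deleting the rule for `g` in each choice pair and adding the following rules.

```
diff_c(R) :- R(w̄,X̄), not t[c,w̄](X̄).
diff_c(R) :- not R(w̄,X̄), t[c,w̄](X̄).
u(R1,...,Rm,X̄) :- not diff_e1(R1), ..., not diff_em(Rm), t[u,ē](X̄).
```

Here $c$ ranges over $C$, $\bar w$ over well-typed tuples of witnesses, and $\bar e=(e_1,\ldots,e_m)$ over well-typed tuples from $C$. The constant `u` ranges over the witnesses and the constants `g`.

Put the input predicates in stratum $0$, each `u` in stratum $2\,\mathit{order}(\mathtt u)$, and $\mathtt{diff}_c$ in stratum $2\,\mathit{order}(c)+1$. Above these put the constants `g'`, and then the remaining strata of $\mathsf P$. This shows that the simple program $\mathsf P'$ is stratified.

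Let $\mathsf Q$ be the part of $(\mathsf P')^*$ that defines the predicates $\mathtt p\langle\bar c\rangle$ with $\bar c$ over $C$. Only constants of $C$ are written as arguments in $\mathsf P'$, so this part is closed under dependencies. It is stratified by Lemma 3. The program we want is $\mathsf Q$ with a choice pair for each predicate `t`.

**Every guess gives a stable model of $\mathsf P$:** Fix values for the predicates `t`, and let $M'$ be the stable model of $\mathsf P'$. Each `g'` is the complement of `g` in $M'$, and the other predicates of $\mathsf P$ are determined by their original rules. So $M'$ restricts to a stable model of $\mathsf P$. By Lemma 4, it agrees with the stable model of $\mathsf Q$ on the first-order predicates of $\mathsf P$.

**Every stable model of $\mathsf P$ is matched:** Let $M$ be a stable model of $\mathsf P$. Extend it to the witnesses in their order of creation. If $M(c)\neq M(c')$, give the witnesses of this pair the predicate components of a tuple on which the two relations differ. Otherwise give them arbitrary values. Set
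$$\mathtt t[c,\bar e]=\{\bar a : (M(\bar e),\bar a)\in M(c)\},$$
and interpret each $\mathtt{diff}_c$ by its rules. For $c,e\in C$ of the same type, the choice of witnesses ensures that $\mathtt{diff}_c(M(e))$ holds if and only if $M(e)\neq M(c)$.

It follows that some rule of $\mathsf Q$ for $\mathtt u\langle\bar c\rangle(\bar a)$ has a true body in $M^*$ if and only if $\mathtt t[\mathtt u,\bar e](\bar a)$ holds for some $\bar e$ with $M(\bar e)=M(\bar c)$. This is equivalent to $\mathtt u\langle\bar c\rangle(\bar a)\in M^*$. So $M^*$ satisfies the specializations of the added rules in $\mathsf Q$, and these rules support the true atoms that they define. All their edges are strict, so their bodies lie in earlier components.

The other rules of $\mathsf Q$ are specializations of rules of $\mathsf P$. They are satisfied, and supply ranked supports, exactly as in the proof of Lemma 4. Hence $M^*$, restricted to the predicates of $\mathsf Q$, is the stable model of $\mathsf Q$ for this guess. It agrees with $M$ on the first-order predicates of $\mathsf P$. ∎

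**Lemma 5.** If $M$ is the rounded model of a simple layered program, every relation of $M^*$ is defined by an FO(LFP) formula that does not depend on the database.

*Proof.* We use induction along the components. Fix a predicate $v$ of $\mathsf P^*$. Let $\mathsf P_v$ consist of the rules for the predicates reachable from $v$ without variable edges. In these rules, read each literal that belongs to a variable edge as a literal over a separate input relation, interpreted as in $M^*$. By Lemma 3, these relations lie in components earlier than that of $v$, so they are FO(LFP)-definable.

Ground $\mathsf P_v$, evaluating these literals and the equalities, and let $\Gamma_v$ be the Gelfond–Lifschitz operator of the result. The map $h$ sends its rules with head $\alpha$ onto the rules of $G_M$ with head $h(\alpha)$. By induction on the stages of the least model,
$$\Gamma_v(h^{-1}(X))=h^{-1}(\Gamma(X))$$
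for every $X$, where $h$ is restricted to the atoms of $\mathsf P_v$. The true atoms of the two well-founded models are the least fixpoints of $\Gamma_v^2$ and $\Gamma^2$. Hence those of $\mathsf P_v$ are $h^{-1}(M)$. So the value of $v$ in $M^*$ is a first-order well-founded query over FO(LFP)-definable relations, and is itself FO(LFP)-definable. ∎

*Proof of Theorem 6.* Assume (1), with output predicate `out`. The known upper bound puts $\mathcal T$ in $k$-EXPTIME. It does the same for $\mathcal F$ once we add the rule `out'(X̄) :- not out(X̄)`. Let $\mathcal K(D)$ be the value of `out` in the rounded model. It separates $\mathcal T(D)$ from $\mathcal F(D)$ by Lemma 2, and it is FO(LFP)-definable by Lemma 5.

Assume (2). By Theorem 1, there are programs with predicates `yes` and `no` that are true exactly on $\mathcal T(D)$ and $\mathcal F(D)$. By Flum et al. (1997), a first-order program with a two-valued well-founded model defines $\mathcal K$ as a predicate `sep`. Take the union of these programs, sharing only `a`, `b` and the input predicates, and add:

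```
yes'(X̄) :- yes(X̄).        yes'(X̄) :- a.
no'(X̄)  :- no(X̄).         no'(X̄)  :- a.
out(X̄)  :- sep(X̄), yes'(X̄).
out(X̄)  :- not sep(X̄), not no'(X̄).
```

The result is layered, flat and of order at most $k+1$. Since `a` is undefined, `yes'` and `no'` are never false. Inside $\mathcal K(D)$, `out` has the value of `yes'`, so it is true on $\mathcal T(D)$ and undefined elsewhere. Outside $\mathcal K(D)$ it has the value of `not no'`, so it is false on $\mathcal F(D)$ and undefined elsewhere. ∎
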